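# A SQUARE-ROOT LAW FOR MINIMUM FAITHFUL CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model with $n$ maskable components can have $2^{n-O(\log n)}$ minimum faithful circuits. We determine how many it has when its weights are not fine-tuned. Take a Lipschitz residual network of fixed depth and state dimension whose $n$ components have size $O(1/n)$. Choose its weights adversarially, and multiply each component by an independent gain uniform on $[1-\sigma,1]$. On any fixed finite set of prompts and patches, with probability arbitrarily close to one, the number of minimum $\varepsilon$-faithful circuits is $e^{\Theta(\sqrt n)}$ at all nontrivial tolerances outside a set of arbitrarily small measure. No additivity, convexity, or differentiability is assumed. The upper bound $\exp(O(\sqrt{n/\sigma}))$ holds for arbitrary evidence and has the optimal dependence on $\sigma$. For every $\rho>0$, the minimum circuits are covered by a number of Hamming balls of radius $\rho n$ that is independent of $n$. In additive models, they all agree outside $O(n^{2/3})$ components pairwise, and their diameter is $\Theta(\sqrt n)$ for evidence of bounded rank. In that last case, the lower bound $e^{\Omega(\sqrt n)}$ holds for every choice of weights.

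## 1 INTRODUCTION

A circuit is offered as an explanation of a behavior when it is small and reproduces that behavior under a family of interventions (Wang et al., 2023; Conmy et al., 2023; Hadad et al., 2026). To speak of *the* circuit, one needs to know how many other subnetworks pass the same test and how different they are.

Anonymous (2027) solved the worst case for additive models and exact faithfulness. There are at most $\binom{n-1}{k}$ minimum circuits of size $k$, and complete evidence of any prescribed patch order can leave that many. The constructions use components with identical low-order responses, and are shown to tolerate perturbations of relative size $O(1/n)$. This leaves open whether exponential ambiguity is a property of wide networks or of exactly tied weights. It also leaves open whether uniqueness returns once the ties are broken.

We ask how many minimum faithful circuits a generic network has at a fixed tolerance, and how far apart they lie.

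Our main result answers the counting question for deep, nonadditive networks. An adversary chooses the components, each of size $O(1/n)$, and each is then rescaled by an independent gain in $[1-\sigma,1]$. Circuits are compared with the full perturbed network. Write $\mathsf{MinFaith}(\varepsilon)$ for the family of smallest circuits with error at most $\varepsilon$. For finite evidence and most tolerances, we prove

$$c\sqrt n\;\le\;\ln|\mathsf{MinFaith}(\varepsilon)|\;\le\;K\sqrt n .$$

Thus generic networks have far fewer minimum circuits than the worst case allows, but still superpolynomially many. The upper bound has the form $K\sqrt{n/\sigma}$ and holds for continuous patches of every order. It becomes linear in $n$ at $\sigma\approx1/n$, the scale at which the earlier constructions are known to be stable.

The circuits are also close to one another. Up to changes in $\rho n$ components, there are at most $\exp(K/(\sigma\rho))$ minimum circuits, however large $n$ is. For additive models there is only one in this sense: at every fixed nontrivial tolerance, the overlap of any two minimum circuits tends to one.

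The exponent has a simple source. When the score is a sum of $n$ scalars, the effects near the selection threshold are spaced by about $1/n$ of one component. An integer circuit size leaves a constant fraction of one component unused. The ways to spend this slack correspond to partitions of an integer of order $n$, and there are $e^{\Theta(\sqrt n)}$ of them. A deep network has no such ordering of components, its error is not monotone in the gains, and the target moves with the gains. Our upper bound replaces the ordering by an exchange: extra gain on retained components can be traded for the deletion of a random subset of them. Our lower bound shows that a minimum circuit either has many nearly null modifications within one layer, or has a size close to one of boundedly many values.

## 2 Related work

Méloux et al. (2025) enumerate competing circuits in small networks, and Bayat Makou et al. (2026) find different circuits that carry out the same computation. Chen et al. (2026) obtain two faithful circuits of low overlap by a pigeonhole argument under linearization and margin assumptions. Their argument does not make these circuits minimum. The closest work is Anonymous (2027), from which we take the counting problem. That paper also proves exact uniqueness when the component responses lie in a pointed cone. Proposition 10 shows that this criterion does not survive a positive tolerance.

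Our perturbation model is a smoothed analysis in the sense of Spielman & Teng (2004). Isolation lemmas bound the gaps between the best solutions when random coefficients enter linearly (Mulmuley et al., 1987; Beier & Vöcking, 2006; Röglin & Teng, 2009). Following Dey et al. (2021), Borst et al. (2023) use reduced costs to obtain a count $n^{O(m)}e^{2\sqrt{2nG}}$ for integer programs with $m$ linear constraints, log-concave columns, and integrality gap $G$. This is the closest quantitative precedent for Theorem 4. Chatterjee & Ray (2024) study sets of near-optimal solutions in several random optimization problems. In our problem the objective is deterministic, and the randomness enters an arbitrary Lipschitz constraint in a space of unrestricted dimension.

We use Pajor's (1985) shattering lemma, Maurey's empirical method (Pisier, 1981), linear-algebraic rounding (Beck & Fiala, 1981), and the Steinitz lemma (Grinberg & Sevast'yanov, 1980). The idea of applying the pigeonhole principle to Steinitz partial sums appears in Eisenbrand & Weismantel (2020).

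## 3 DIFFUSE MODELS

We first describe the networks and then isolate the two properties that the upper bounds use.

Let $Q$ be an evidence domain. It may be the order-$r$ domain $\mathcal Z_r=\{z\in[0,1]^m:\|z\|_0\le r\}$, its binary points, or a set of prompt–patch pairs. A circuit is a set $C\subseteq[n]$ with indicator $\boldsymbol x_C$. A gain vector is $a\in(0,1]^n$, and $a\boldsymbol x_C$ denotes the coordinatewise product.

**Definition 1.** *A residual model with constants $(d,L,M)$ has a ball $\Omega\subset\mathbb R^d$ of radius at most $M$, a partition $J_1,\dots,J_L$ of $[n]$, and $M$-Lipschitz components $f_j:\Omega\to\mathbb R^d$ bounded by $M$. For $z\in Q$ and $y\in[0,1]^n$, it starts from $h_0(z)\in\Omega$ and computes*

$$h_\ell=T_\ell\Big(z,\;h_{\ell-1},\;\frac1n\sum_{j\in J_\ell}y_jf_j(h_{\ell-1})\Big)\in\Omega,\qquad Y(z,y)=h_L .$$

*Each $T_\ell$ is $M$-Lipschitz in each of its last two arguments. The error of a circuit is*

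$$E_a(C)=\mathcal L\big(Y(\cdot,a\boldsymbol x_C),\,Y(\cdot,a)\big),$$

*where $\mathcal L\ge0$ vanishes on the diagonal and is $M$-Lipschitz in each argument for the uniform norm on $Q$.*

The state may contain all token positions and a cached corrupted run. The components may be ReLU neurons, attention heads, or MLP blocks with bounded weights. The maps $T_\ell$ perform patching, normalization, and any unmasked computation. Uniform error, mean squared error, and the KL divergence between output distributions are all admissible.

Let $k(\varepsilon)=\min\{|C|:E_a(C)\le\varepsilon\}$, and let $\mathsf{MinFaith}(\varepsilon)$ be the family of minimizers. A tolerance is *nontrivial* if $0\le\varepsilon<E_a(\varnothing)$. Random gains are *$\sigma$-generic* if they are independent and have densities at most $1/\sigma$ on $(0,1]$. Necessarily $\sigma\le1$.

**Definition 2.** *Let $B\ge1$. A model is $B$-diffuse if there are vectors $v_1,\dots,v_n$ in a normed space such that*

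$$E_a(C)=\Gamma\big(S_a(C),S_a([n])\big),\qquad S_a(C)=\sum_{j\in C}a_jv_j .$$

*Here $\Gamma\ge0$ is defined on pairs of points of $\{\sum_jy_jv_j:y\in[0,1]^n\}$, vanishes on the diagonal, and satisfies*

$$|\Gamma(u,w)-\Gamma(u',w')|\le\frac{\|u-u'\|+\|w-w'\|}{n}.\tag{1}$$

*In addition, for all indices $j_1,\dots,j_q$, possibly repeated, and independent uniform signs $\omega_i$,*

$$\mathbb E\Big\|\sum_{i=1}^q\omega_iv_{j_i}\Big\|\le B\sqrt q.\tag{2}$$

*The model is convex if $\Gamma(\cdot,w)$ is convex for every $w$. Its rank is $\dim\operatorname{span}\{v_j\}$.*

**Proposition 3.** *Every residual model is $B$-diffuse, with $B$ depending only on $(d,L,M)$.*

*Proof sketch.* Take $v_j$ to be the function $f_j$, tagged by its layer. The network sees the mask only through the sum of these functions. □

An additive model $Y(z,y)=b(z)+\frac1n\sum_jy_jf_j(z)$ with uniform error is convex, with $v_j=f_j\restriction_Q$. This is the class of Anonymous (2027), normalized by $1/n$. If $|f_j|\le1$ and $Q$ is finite, the rank is at most $|Q|$, and the subgaussian maximal inequality gives $B=\sqrt{2\ln(2|Q|)}$. With mean squared error and $\|f_j\|_{L^2}\le1$, an additive model is convex and $2$-diffuse for every $Q$.

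We record three consequences of Definition 2. Since $\|v_j\|\le B$, one component changes the error by at most $\tau=B/n$. Hence $E_a(\varnothing)\le B$. Finally, let $C_k$ be a circuit of size $k$ with least error, and let $e_k$ be that error. Deleting one component from $C_k$ shows that

$$\{\varepsilon:k(\varepsilon)=k\}\subseteq[e_k,e_k+\tau)\qquad(k\ge1).\tag{3}$$

## 4 GENERIC UPPER BOUNDS

We count near-minimizers of a penalized objective and then return to the faithfulness constraint. For $\Lambda\ge1$ and $\varepsilon,g\ge0$, let

$$H_a(C)=|C|+\Lambda n\,(E_a(C)-\varepsilon)_+,\qquad V_a=\min_CH_a(C),\qquad \mathcal N_g(a)=\{C:H_a(C)\le V_a+g\}.$$

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. In a $B$-diffuse model with $\sigma$-generic gains, for all $\Lambda,g\ge1$, $\varepsilon\ge0$, and $J\subseteq[n]$,*

$$\mathbb E\,\big|\{C\cap J:C\in\mathcal N_g(a)\}\big|\le\exp\Big(c_0\Lambda^2B^2\sqrt{g|J|/\sigma}\Big).$$

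*Proof sketch.* Suppose that near-minimizers realize every pattern on a $t$-set at two gain vectors that agree elsewhere. Retain the components whose gains increase, and delete a random subset of them to cancel the increase. Applying this in both directions shows that the two gain vectors are close in $\ell_1$, unless they move the full model by a comparable amount. A covering argument at each scale handles the latter case. The admissible gain vectors therefore have volume $O(g)^t/t!$, and Pajor's lemma turns this into the count. □

The freedom to choose $J$ yields information about distances as well as counts.

**Theorem 5.** *For $B\ge1$ and $\delta\in(0,1)$, there is $K=K(B,\delta)$ with the following property. Consider a $B$-diffuse model with $\sigma$-generic gains, and let $\rho\in(0,1]$. With probability at least $1-\delta$, every $\varepsilon\ge0$ outside a set of measure at most $\delta$ satisfies:*

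*(i) $|\mathsf{MinFaith}(\varepsilon)|\le\exp(K\sqrt{n/\sigma})$; and*

*(ii) $\mathsf{MinFaith}(\varepsilon)$ is covered by at most $\exp(K/(\sigma\rho))$ Hamming balls of radius $\rho n$.*

*Proof sketch.* The penalty is exact outside a set of tolerances of measure $1/\Lambda$, which gives (i). For (ii), a random set of $O(\rho^{-1}\ln N)$ components distinguishes $N$ circuits at mutual distance $\rho n$. Theorem 4 on that set bounds $N$. □

## 5 THE SQUARE-ROOT LAW

The next theorem shows that every residual model with finite evidence attains the exponent of Theorem 5.

**Theorem 6.** *Fix $(d,L,M)$, a finite size $|Q|$, $\sigma\in(0,1/2]$, and $\delta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds for every residual model with these constants and $n\ge n_0$. Let the gains be independent and uniform on $[1-\sigma,1]$. With probability at least $1-e^{-c\sqrt n}$, every nontrivial tolerance outside a set of measure at most $\delta$ satisfies*

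$$|\mathsf{MinFaith}(\varepsilon)|\ge e^{c\sqrt n}.$$

*Proof sketch.* Take a best minimum circuit and $t$ of order $\sqrt n$. Suppose that some layer admits a fractional change of mass $t$ with bounded effect on the circuit size and on the layer's sum. The Steinitz lemma then gives $e^{\Omega(t)}$ integral changes with negligible effect. Otherwise, duality describes each layer of the circuit by a threshold rule with few components near the threshold. Random gains permit this only when the threshold lies in a nearly empty interval of constant width. Up to small changes there are boundedly many such rules, so they account for few circuit sizes. □

Proposition 3 and Theorems 5 and 6, applied with $\delta/2$, give the main result.

**Corollary 7.** *Under the assumptions of Theorem 6, there are $c,K>0$ such that, for all large $n$ and with probability at least $1-\delta$,*

$$c\sqrt n\le\ln|\mathsf{MinFaith}(\varepsilon)|\le K\sqrt n$$

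*at every nontrivial tolerance outside a set of measure at most $\delta$.*

## 6 ADDITIVE AND CONVEX MODELS

Convexity strengthens both sides. The upper bound holds at every tolerance and leaves a single cluster, while the lower bound needs no randomness. The diameter of a family is the largest value of $|C\triangle D|$ between its members.

**Theorem 8.** *Consider a convex $B$-diffuse model with $\sigma$-generic gains, and fix $\varepsilon\in(0,1]$. There is $K=K(B,\varepsilon)$ such that, with probability at least $1-e^{-\sqrt n}$,*

$$|\mathsf{MinFaith}(\varepsilon)|\le e^{K\sqrt{n/\sigma}}\quad\text{and}\quad\operatorname{diam}\mathsf{MinFaith}(\varepsilon)\le K(n/\sigma)^{2/3}.$$

*If the rank is at most $d$, the diameter bound improves to $K(B,\varepsilon,d)\sqrt{n/\sigma}$.*

*Proof sketch.* Restoring randomly chosen components shows that the penalty is exact up to a constant. Two minimum circuits at distance $t$ have $e^{\Omega(t)}$ nearly optimal mixtures, and Theorem 4 limits $t$. □

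Since $k(\varepsilon)\ge(E_a(\varnothing)-\varepsilon)n/B$, the intersection-over-union of any two minimum circuits tends to one when $\sigma$ is fixed and $\varepsilon$ stays bounded away from $E_a(\varnothing)$ below. This holds at every patch order.

**Theorem 9.** *Consider a convex $B$-diffuse model with arbitrary fixed gains.*

*(i) Suppose the rank is at most $d$, and let $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $(B,d,\delta)$, such that for $n\ge n_0$ every nontrivial tolerance outside a set of measure at most $\delta$ satisfies*

$$|\mathsf{MinFaith}(\varepsilon)|\ge e^{c\sqrt n}\quad\text{and}\quad\operatorname{diam}\mathsf{MinFaith}(\varepsilon)\ge c\sqrt n .$$

*(ii) Suppose instead that $e(x)=\Gamma(\sum_jx_ja_jv_j,S_a([n]))$ is $C^2$ on $[0,1]^n$, with $|\partial_i\partial_je|\le B/n^2$. For every integer $t\ge1$, the nontrivial tolerances with fewer than $2^t$ minimum circuits have measure at most $12Bt^2/n$.*

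*Proof sketch.* The best fractional error is convex in the circuit size, so its second differences at distance $O(\sqrt n)$ are usually below $\tau$. The midpoint of two fractional optima then gives a long and nearly free direction at $C_k$. We round this direction in many ways. □

Part (ii) covers additive models with mean squared error on any evidence domain. There, the nontrivial tolerances with a unique minimum circuit have measure at most $24/n$.

The last result shows that the dependence on $\sigma$ is optimal and that a smallness assumption on the components is needed.

**Proposition 10.** *Let all gains lie in $[1-\sigma,1]$, and use the uniform error.*

*(i) Let $1/n\le\sigma<1$, $\delta\in(0,1)$, and $Y=\frac1n\sum_jy_j$. Outside a set of measure at most $\delta$, every nontrivial tolerance has at least $2^{\lfloor(\delta/4)\sqrt{n/\sigma}\rfloor}$ minimum circuits.*

*(ii) If $3\mid n$, an additive model with components of unit size has exactly $2^{n/3}$ minimum circuits whenever $\sigma\le\varepsilon<1-2\sigma$.*

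*Proof sketch.* For (i), exchange components whose gains have ranks near $k$. For (ii), place responses $1,1,-1$ on each of $n/3$ separate patches. □

For a concrete comparison, take the distributed construction of Anonymous (2027, Theorem 14) with $n=3q$, divided by $n$. Its order-$r$ responses are $2q$ copies of $1/n$ and $q$ copies of $-1/n$, so it is convex and $1$-diffuse. At a fixed $\varepsilon\in(0,1/3)$ it has $\binom{2q}{\lceil q-\varepsilon n\rceil}=e^{\Omega(n)}$ minimum circuits. By Theorem 8, generic gains with any $\sigma\gg1/n$ reduce this to $e^{o(n)}$ circuits of diameter $o(n)$.

## 7 Discussion and Conclusion

The number of minimum circuits and their structural diversity behave differently. In a wide generic network the number is $e^{\Theta(\sqrt n)}$, so an exact uniqueness test will usually fail, whichever fixed finite evidence is used. Nevertheless, the circuits form boundedly many clusters, and one cluster in the additive case. The appropriate identifiability claim is therefore recovery up to a small fraction of components.

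The results concern fixed positive tolerances and components that are individually small. They do not describe exact faithfulness, or behaviors carried by a few dominant heads. The proof of Theorem 4 uses (2) only for indices in $J$, so $b$ large components cost a factor $2^b$ in that bound. Independent gains are a model of genericity, and we do not prove that training produces them. The constants in Theorems 6 and 9(i) deteriorate rapidly with the dimension of the evidence. A lower bound for continuous evidence under uniform error remains open, as does the optimality of the exponent $2/3$.

## APPENDIX: PROOFS

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 3

Define $v_j:[L]\times\Omega\to\mathbb R^d$ by $v_j(\ell,h)=\mathbf 1[j\in J_\ell]f_j(h)$. The run with gates $y$ depends only on $u=\sum_jy_jv_j$, and $u/n$ is $M$-Lipschitz in $h$. For two such sums $u,u'$, the corresponding states satisfy

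$$|h_\ell-h'_\ell|\le(M+M^2)\,|h_{\ell-1}-h'_{\ell-1}|+\frac Mn\,\big|u(\ell,h_{\ell-1})-u'(\ell,h_{\ell-1})\big|.\tag{4}$$

Iterating and applying $\mathcal L$ gives (1) for the norm $\|u\|=K_0\sup|u|$, with $K_0=K_0(L,M)$.

For (2), fix a layer $\ell$ and an output coordinate. That coordinate of $h\mapsto\sum_i\omega_iv_{j_i}(\ell,h)$ is a subgaussian process. Its values have scale at most $M\sqrt q$, and its increments have scale at most $M\sqrt q\,|h-h'|$. The ball $\Omega$ has an $\eta$-net of size $(1+2M/\eta)^d$. Dudley's entropy integral (Ledoux & Talagrand, 1991, Chapter 11) therefore bounds the expected supremum of its absolute value by $K(d,M)\sqrt q$. Summing over layers and coordinates proves (2). □

## B PROOFS FOR SECTION 4

We begin with a sampling estimate and a comparison between two gain vectors. Throughout, $\beta=\Lambda B\ge1$.

**Lemma 11.** *Let $W_1,\dots,W_q$ be independent, each taking finitely many values of the form $cv_j$ with $|c|\le1$. If the expected number of nonzero $W_i$ is at most $\mu$, then $\mathbb E\|\sum_i(W_i-\mathbb EW_i)\|\le2B\sqrt\mu$.*

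*Proof.* Symmetrization bounds the left side by $2\mathbb E\|\sum_i\omega_iW_i\|$. Condition on the $W_i$, and suppose that $N$ of them are nonzero. The function $c\mapsto\mathbb E\|\sum_i\omega_ic_iv_{j_i}\|$ is convex on $[-1,1]^N$ and is at most $B\sqrt N$ at every vertex, by (2). Jensen's inequality completes the proof. □

A family *shatters* $T$ if every subset of $T$ equals $C\cap T$ for some member $C$. Pajor's lemma states that a finite family has at most as many members as there are sets that it shatters. For $\xi\in\mathbb R^n$, write $F\xi=\sum_j\xi_jv_j$.

**Lemma 12.** *Suppose that $a,a'$ agree outside $T$, and that both $\mathcal N_g(a)$ and $\mathcal N_g(a')$ shatter $T$. With $G=4g+8\beta^2$,*

$$\|a'-a\|_1\le G+4\Lambda\|F(a'-a)\|.$$

*Proof.* Let $\xi=a'-a$ and $P=\{j:\xi_j>0\}$. Choose $C\in\mathcal N_g(a)$ with $C\cap T=P$. Form $R\subseteq P$ by including each $j$ independently with probability $\xi_j/a'_j$. Then $\mu=\mathbb E|R|\ge\|\xi_+\|_1$, and

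$$S_{a'}(C\setminus R)-S_a(C)=\sum_{j\in P}\xi_jv_j-\sum_{j\in R}a'_jv_j$$

has mean zero. Its expected norm is at most $2B\sqrt\mu$ by Lemma 11. The full sum changes by $F\xi$. Hence (1) gives

$$V_{a'}\le\mathbb EH_{a'}(C\setminus R)\le V_a+g-\mu+2\beta\sqrt\mu+\Lambda\|F\xi\|.$$

Since $2\beta\sqrt\mu\le\mu/2+2\beta^2$,

$$V_{a'}-V_a\le g+2\beta^2-\tfrac12\|\xi_+\|_1+\Lambda\|F\xi\|.$$

Interchange $a$ and $a'$ and add the two inequalities. The left sides cancel, and the claim follows. □

### B.1 Proof of Theorem 4

Fix $T\subseteq J$ of size $t\ge1$, and condition on the gains outside $T$. Let $A\subseteq(0,1]^T$ consist of the gains for which $\mathcal N_g$ shatters $T$. This set is relatively closed, because each $H_a(C)$ is continuous in $a$.

*One covering step.* Let $q=\lceil1024\beta^2\rceil$. For $\xi\in\mathbb R^T$ with $\|\xi\|_1\le1$, draw $q$ independent vectors that equal $\operatorname{sign}(\xi_j)v_j$ with probability $|\xi_j|$ and zero otherwise. By Lemma 11, some outcome has average within $2B/\sqrt q$ of $F\xi$. There are at most $(2t+1)^q$ possible averages.

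Now let $A'\subseteq A$ have $\ell_1$-diameter at most $R$. Translate by one of its points and divide by $R$. The preceding paragraph splits $A'$ into at most $(2t+1)^q$ parts, on each of which

$$\|F(a-a')\|\le4BR/\sqrt q\le R/(8\Lambda).$$

By Lemma 12, each part has $\ell_1$-diameter at most $G+R/2$.

*Volume.* Start from diameter $t$ and repeat this step $\lceil\log_2t\rceil$ times. Every resulting part has diameter at most $2G+1$. An $\ell_1$-ball of this radius has volume $(4G+2)^t/t!$, and the joint density of the gains in $T$ is at most $\sigma^{-t}$. Thus

$$\Pr[\mathcal N_g\text{ shatters }T]\le(2t+1)^{q\lceil\log_2t\rceil}\,\frac{((4G+2)/\sigma)^t}{t!}.$$

*Counting.* Let $N=|J|\ge1$; the case $J=\varnothing$ is trivial. Apply Pajor's lemma to the family of intersections with $J$. Using $\binom Nt\le N^t/t!$ and $\sum_tx^t/(t!)^2\le e^{2\sqrt x}$, its expected size is at most

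$$\exp\Big(q\lceil\log_2N\rceil\ln(2N+1)+2\sqrt{(4G+2)N/\sigma}\Big).$$

The first term is $O(\beta^2\sqrt N)$, and $4G+2\le50g\beta^2$. This proves the theorem. □

### B.2 Proof of Theorem 5

We always have $V_a\le k(\varepsilon)$. Call $\varepsilon$ *regular* if equality holds. At a regular tolerance, every minimum faithful circuit minimizes $H_a$.

**Lemma 13.** *For every $a$, the tolerances that are not regular have measure at most $1/\Lambda$.*

*Proof.* As a function of $\varepsilon$, $V_a$ is continuous, piecewise linear, and nonincreasing, with values in $[0,n]$. If $V_a<k(\varepsilon)$, every minimizer has error greater than $\varepsilon$. The right derivative of $V_a$ is then $-\Lambda n$. This can occur on a set of measure at most $n/(\Lambda n)$. □

Take $\Lambda=2/\delta$, $K_1=c_0\beta^2$, and $\eta=\delta^2/(2B)$, and fix $\varepsilon$. By Theorem 4 and Markov's inequality, $|\mathcal N_1|\le(2/\eta)\exp(K_1\sqrt{n/\sigma})$ except with probability $\eta/2$.

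Next, let $N\ge3$. Suppose that, with probability at least $\eta/2$, the family $\mathcal N_1$ contains $N$ circuits at mutual distance greater than $\rho n$. Let $J$ consist of $u=\lceil2\rho^{-1}\ln N\rceil\le3\rho^{-1}\ln N$ independent uniform indices, chosen independently of the gains. The probability that two of these circuits agree on $J$ is at most $\binom N2e^{-\rho u}\le1/2$. Theorem 4, applied for each $J$, gives

$$\frac{\eta N}{4}\le\exp\Big(K_1\sqrt{3\ln N/(\rho\sigma)}\Big),\qquad\text{so}\qquad\ln N\le2\ln\frac4\eta+\frac{12K_1^2}{\rho\sigma}.$$

A maximal separated subfamily supplies the centers of a cover. Hence, for a suitable $K(B,\delta)$, the family $\mathcal N_1$ satisfies both conclusions except with probability $\eta$.

By Fubini's theorem, the tolerances in $[0,B]$ at which it fails have expected measure at most $\delta^2/2$. Their measure is at most $\delta/2$ with probability at least $1-\delta$. Lemma 13 excludes a further set of measure $\delta/2$, outside which $\mathsf{MinFaith}(\varepsilon)\subseteq\mathcal N_1$. For $\varepsilon\ge B$, the empty circuit is the only minimum circuit. □

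## C PROOFS FOR SECTION 5

We first construct many subsets with nearly zero sum. We use the following *rounding fact*. Given $y\in[0,1]^N$ and a linear map into a space of dimension $d$, there is $y'\in[0,1]^N$ with the same image that keeps the integral coordinates of $y$ and has at most $d$ fractional coordinates. Any vertex of the polytope defined by the first two conditions works.

**Lemma 14.** *Let $u_1,\dots,u_N$ have norm at most $\gamma$ in a space of dimension at most $d$, and put $q=\lfloor N/(d+1)\rfloor$. At least $2^q$ sets $I\subseteq[N]$ satisfy*

$$\Big\|\sum_{i\in I}u_i-\frac12\sum_{i=1}^Nu_i\Big\|\le d\gamma,$$

*and one of them has at least $q$ elements.*

*Proof.* Form $q$ disjoint groups of $d+1$ vectors. Each group has a relation $\sum_ic_iu_i=0$ with $|c_i|\le1$ and with $c_i=1$ at a chosen pivot. Choose one sign per group, and put $y_i=(1\pm c_i)/2$ on that group. Put $y_i=1/2$ elsewhere. Then $\sum_iy_iu_i=\frac12\sum_iu_i$, and each pivot coordinate is $0$ or $1$ according to its sign.

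Apply the rounding fact and replace the remaining fractional coordinates by zero. This changes the sum by at most $d\gamma$. The pivots distinguish the $2^q$ resulting sets, and one set contains all of them. □

**Lemma 15.** *For $d\ge1$, $R\ge0$, and $\gamma>0$, there is $c>0$ with the following property. Let $w_j$ have norm at most $2$ in a space of dimension at most $d$. Suppose that numbers $p_j\in[0,1]$ satisfy $\sum_jp_j=t\ge1/c$ and $\|\sum_jp_jw_j\|\le R$. Then at least $2^{ct}$ sets $A$ satisfy $|A|\le t$ and $\|\sum_{j\in A}w_j\|\le\gamma$, and one of them has at least $ct$ elements.*

*Proof.* Apply the rounding fact to $p\mapsto(\sum_jp_jw_j,\sum_jp_j)$ and discard the fractional coordinates. This gives a set $A_0$ with $t-d-1\le|A_0|\le t$ whose sum has norm at most $R'=R+2(d+1)$.

The Steinitz lemma states that vectors of norm at most one with zero sum in a $d$-dimensional normed space can be ordered so that all partial sums have norm at most $d$. Apply it to the vectors indexed by $A_0$ after subtracting their mean. In the resulting order, the original partial sums have norm at most $4d+R'$.

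The ball of this radius is covered by $K=K(d,R,\gamma)$ sets of diameter at most $\gamma/(d+1)$. One of them contains $N+1\ge|A_0|/K$ of the partial sums. These delimit $N$ consecutive nonempty blocks. Each block sum, and the sum of all $N$ blocks, has norm at most $\gamma/(d+1)$. Lemma 14 gives $2^q$ unions of blocks with sums of norm at most $\gamma$, where $q=\lfloor N/(d+1)\rfloor$. One union has at least $q$ elements. For small enough $c$, the assumption $t\ge1/c$ implies $q\ge ct$. □

For a circuit $C$, put $\zeta_j=-1$ if $j\in C$ and $\zeta_j=1$ otherwise. Then $|C\triangle A|=|C|+\sum_{j\in A}\zeta_j$.

### C.1 Proof of Theorem 6

All constants below depend only on the fixed parameters of the theorem. Take $B$ and $K_0$ from Proposition 3, and put $\Lambda=4/\delta$ and $\gamma=\delta/(4B)<1$.

Let $U=(\mathbb R^d)^Q$, of dimension $d_Q=d|Q|$, with norm $K_0\max_{z\in Q}|\cdot|$. For $h\in\Omega^Q$, let $f_j(h)\in U$ be the coordinatewise evaluation, so that $\|f_j(h)\|\le B$. If $A\subseteq J_\ell$ and $h$ is the state entering layer $\ell$ under $C$, then (4) gives

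$$|E_a(C\triangle A)-E_a(C)|\le\frac1n\Big\|\sum_{j\in A}\zeta_ja_jf_j(h)\Big\|.\tag{5}$$

*Scores.* Let $\Theta=\Omega^Q\times\{\phi\in U^*:\|\phi\|\le2\Lambda\}$. For $\theta=(h,\phi)$, put $\psi_j(\theta)=\phi(f_j(h))$. These functions do not depend on the gains, and they are uniformly Lipschitz on a bounded set of dimension $2d_Q$. Thus, for $\eta\in(0,1)$, every subset of $\Theta$ contains an $\eta$-net of size at most $(K/\eta)^{2d_Q}$ for the distance $\max_j|\psi_j(\theta)-\psi_j(\theta')|$.

Fix a $(\sigma/2)$-net $\Theta_0$ of $\Theta$, and let $W\ge|\Theta_0|^L$ be a bound independent of $n$ and the model. Put

$$\rho=\frac{\delta}{20WLB},\qquad t=\big\lfloor\sqrt{\rho n/8}\big\rfloor .$$

Call $j$ *undecided* at $\theta$ if $1\le\psi_j(\theta)\le1/(1-\sigma)$.

*The good event.* We claim that, with probability $1-e^{-\Omega(\sqrt n)}$, the following holds for all $\ell$ and $\theta$:

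$$\begin{gathered}\text{if at least }\rho n\text{ indices of }J_\ell\text{ are undecided at }\theta,\\ \text{then at least }t\text{ indices of }J_\ell\text{ satisfy }|1-a_j\psi_j(\theta)|\le1/t.\end{gathered}\tag{6}$$

Fix $\ell$, and take a $1/(2t)$-net inside the deterministic set of $\theta$ that satisfy the hypothesis. Its size is polynomial in $n$. At a net point, an undecided index has $\psi_j\le2$ and $1/\psi_j\in[1-\sigma,1]$. Hence $|1-a_j\psi_j|\le1/(2t)$ with probability at least $1/(4t)$. These events are independent, and their expected number is at least $\rho n/(4t)\ge2t$. By Chernoff's bound, fewer than $t$ occur with probability at most $e^{-t/4}$. A union bound proves the claim. From now on, fix gains that satisfy (6).

*Fractional changes.* Let $\varepsilon$ be regular and nontrivial, let $k=k(\varepsilon)$, and let $C=C_k$. Then $C$ minimizes $H_a$. For a layer $\ell$, let $h$ be the state entering it under $C$, and let $\Pi_\ell=\{p\in[0,1]^{J_\ell}:\sum_jp_j=t\}$. For $p\in\Pi_\ell$, put

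$$s(p)=\sum_jp_j\zeta_j,\qquad u(p)=\sum_jp_j\zeta_ja_jf_j(h).$$

The rounding fact gives a set $A\subseteq J_\ell$ whose corresponding sums differ from $s(p)$ and $u(p)$ by at most $d_Q+1$ and $(d_Q+1)B$. Since $H_a(C\triangle A)\ge H_a(C)$, inequality (5) yields

$$s(p)+\Lambda\|u(p)\|\ge-g,\qquad g=(d_Q+1)(1+\Lambda B).\tag{7}$$

*Case 1: some $\ell$ and $p\in\Pi_\ell$ satisfy $s(p)+2\Lambda\|u(p)\|\le1$.* Together with (7), this gives $\Lambda\|u(p)\|\le g+1$ and $|s(p)|\le2g+1$. Apply Lemma 15 with $R=2g+1$ to

$$w_j=\zeta_j\big(a_jf_j(h)/B,\;1\big)\in U\times\mathbb R\qquad(j\in J_\ell),$$

using the maximum norm. Each resulting set $A$ has $\sum_{j\in A}\zeta_j=0$, because this sum is an integer of absolute value less than one. By (5), we obtain $2^{\Omega(t)}$ circuits of size $k$ with error at most $e_k+\gamma\tau$. All of them belong to $\mathsf{MinFaith}(\varepsilon)$ unless $\varepsilon\in[e_k,e_k+\gamma\tau)$. Over all $k\ge1$, these intervals have total length at most $\gamma B=\delta/4$.

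*Case 2: no such $\ell$ and $p$ exist.* Suppose $\Pi_\ell\ne\varnothing$. The minimax theorem gives $\phi$ with $\|\phi\|\le2\Lambda$ such that $s(p)-\phi(u(p))>1$ on $\Pi_\ell$. With $\theta_\ell=(h,\phi)$, this reads

$$\sum_jp_j\zeta_j\big(1-a_j\psi_j(\theta_\ell)\big)>1\qquad(p\in\Pi_\ell).$$

Call $j\in J_\ell$ *exceptional* if $\zeta_j(1-a_j\psi_j(\theta_\ell))\le1/t$. There are fewer than $t$ exceptional indices, since otherwise the indicator of $t$ of them would violate the last display. If $\Pi_\ell=\varnothing$, then $|J_\ell|<t$ and the same conclusion holds for any $\theta_\ell$. By (6), fewer than $\rho n$ indices of $J_\ell$ are undecided at $\theta_\ell$.

Let $j\in J_\ell$ be neither exceptional nor undecided. Then $j\in C$ exactly when $a_j\psi_j(\theta_\ell)>1$. Therefore either $\psi_j(\theta_\ell)<1$ and $j\notin C$, or $\psi_j(\theta_\ell)>1/(1-\sigma)\ge1+\sigma$ and $j\in C$. Choose $\theta'_\ell\in\Theta_0$ within $\sigma/2$ of $\theta_\ell$. For these indices,

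$$j\in C\iff\psi_j(\theta'_\ell)>1+\sigma/2 .$$

Thus $k$ lies within $L(\rho n+t)$ of one of at most $W$ numbers, determined by $(\theta'_1,\dots,\theta'_L)$. For large $n$, at most $5WL\rho n$ sizes $k$ fall under Case 2. By (3), their tolerances have measure at most $5WL\rho B=\delta/4$.

Finally, the tolerances that are not regular have measure at most $\delta/4$ by Lemma 13. Every remaining nontrivial tolerance has $2^{\Omega(t)}=e^{\Omega(\sqrt n)}$ minimum circuits. □

## D PROOFS FOR SECTION 6

### D.1 Proof of Theorem 8

Take $\Lambda=4/\varepsilon$, $\beta=\Lambda B$, and $g_0=64B^2/\varepsilon^2+1$.

*The penalty is nearly exact.* Let $D$ be any circuit. Put $x=(E_a(D)-\varepsilon)_+$ and $\mu=\lceil\Lambda nx+64B^2/\varepsilon^2\rceil$. We claim that $k(\varepsilon)\le|D|+\mu$. This is clear if $\mu\ge n$.

Otherwise, arrange the omitted components in $\mu$ rows of $N=\lceil n/\mu\rceil\le2n/\mu$ slots, leaving some slots empty. Choose one uniform slot in each row independently, and add the chosen components to $D$ to obtain $D'$. Then

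$$\mathbb ES_a(D')=(1-1/N)S_a(D)+S_a([n])/N .$$

By convexity and Lemma 11, some outcome satisfies

$$E_a(D')\le\Big(1-\frac1N\Big)(\varepsilon+x)+\frac{2B\sqrt\mu}{n}\le\varepsilon+x-\frac{\varepsilon\mu}{2n}+\frac{2B\sqrt\mu}{n}.$$

Both $x$ and $2B\sqrt\mu/n$ are at most $\varepsilon\mu/(4n)$, so $D'$ is faithful. This proves the claim. It follows that $k(\varepsilon)\le V_a+g_0$ and $\mathsf{MinFaith}(\varepsilon)\subseteq\mathcal N_{g_0}$. Theorem 4 and Markov's inequality give the count, with failure probability at most $\frac12e^{-\sqrt n}$.

*Diameter.* Suppose that minimum circuits $C,D$ are at distance $t\ge1$. By convexity, the midpoint of $S_a(C)$ and $S_a(D)$ has error at most $\varepsilon$. Let $C'$ be the union of $C\cap D$ and a uniform subset of $C\triangle D$. Its expected size is $k(\varepsilon)$. Its sum differs from the midpoint by $\frac12\sum_{j\in C\triangle D}\omega_ja_jv_j$, which has expected norm at most $B\sqrt t/2$. Hence

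$$\mathbb E[H_a(C')-V_a]\le g_0+\beta\sqrt t/2 .$$

The quantity in brackets is nonnegative. At least $2^{t-1}$ circuits therefore belong to $\mathcal N_g$ with $g=2g_0+\beta\sqrt t$. By Theorem 4, distance $t$ occurs with probability at most

$$2^{1-t}\exp\big(K_2\,t^{1/4}\sqrt{n/\sigma}\big),\qquad K_2=K_2(B,\varepsilon).$$

For large $K$, the sum over $t>K(n/\sigma)^{2/3}$ is at most $\frac12e^{-\sqrt n}$.

*Bounded rank.* Apply Lemma 14 to the vectors $(a_jv_j/B,1)$ for $j\in C\triangle D$, using the maximum norm. It gives $2^{\lfloor t/(d+2)\rfloor}$ circuits with size within $d+1$ of $k(\varepsilon)$ and sum within $(d+1)B$ of the midpoint. They belong to $\mathcal N_g$ for the constant $g=g_0+(d+1)(1+\beta)$. Theorem 4 and Markov's inequality now give $t\le K\sqrt{n/\sigma}$, with the same failure probability. □

### D.2 Proof of Theorem 9

The function $e(x)=\Gamma(\sum_jx_ja_jv_j,S_a([n]))$ is convex and $\tau$-Lipschitz for the $\ell_1$-norm. Hence

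$$e^*(y)=\min\Big\{e(x):x\in[0,1]^n,\ \sum_jx_j=y\Big\}$$

is convex and $\tau$-Lipschitz on $[0,n]$. Fix an integer $t\ge1$. For $2t\le k\le n-2t$, let

$$\Delta_k=e^*(k-2t)+e^*(k+2t)-2e^*(k)\ge0 .$$

On each residue class modulo $2t$, these numbers telescope to a sum of at most $4t\tau$. Thus $\sum_k\Delta_k\le8t^2\tau$. By (3), the positive sizes outside this range account for tolerances of measure at most $4t\tau$.

*A long direction.* Let $C=C_k$, and let $x$ be the midpoint of fractional minimizers of sizes $k-2t$ and $k+2t$. Then $\sum_jx_j=k$ and $e(x)\le e_k+\Delta_k/2$. The $\ell_1$-distance to the vertex $\boldsymbol x_C$ is an affine function on the cube, so $\|x-\boldsymbol x_C\|_1\ge2t$. Move $x$ toward $\boldsymbol x_C$ until this distance equals $2t$. By convexity,

$$e\le e_k+\Delta_k/2\quad\text{on the segment from }\boldsymbol x_C\text{ to }x.\tag{8}$$

*Part (i).* Put $p_j=|x_j-(\boldsymbol x_C)_j|$ and $u=\sum_jp_j\zeta_ja_jv_j$, so that $\|u\|\le2tB$. The vectors

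$$w_j=\Big(\frac{\zeta_ja_jv_j-u/(2t)}{B},\;\zeta_j\Big)$$

have maximum norm at most $2$, and $\sum_jp_jw_j=0$. Apply Lemma 15 with total mass $2t$ and $\gamma=\delta/(2B)$.

For each resulting set $A$, the circuit $C\triangle A$ has size $k$. Its sum lies within $\gamma B$ of $S_a(C)+\frac{|A|}{2t}u$, and $|A|\le2t$. By (8), its error is at most $e_k+\Delta_k/2+\gamma\tau$. There are $2^{\Omega(t)}$ such circuits, and one is at distance $\Omega(t)$ from $C$.

Together with $C$, they are minimum faithful circuits at every tolerance with $k(\varepsilon)=k$, apart from an interval of length $\Delta_k/2+\gamma\tau$. The total exceptional measure is at most

$$4t^2\tau+\gamma B+4t\tau\le8Bt^2/n+\delta/2 .$$

Taking $t=\lfloor\sqrt{\delta n/(16B)}\rfloor$ proves (i).

*Part (ii).* Put $\kappa=B/n^2$ and $s=\nabla e(\boldsymbol x_C)$. Convexity and (8) give $s\cdot(x-\boldsymbol x_C)\le\Delta_k/2$. This direction removes mass $t$ from $C$ and adds mass $t$ outside it.

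Pair the $t$ members $i\in C$ with largest $s_i$ with the $t$ nonmembers $j$ with smallest $s_j$. The linear costs $s_j-s_i$ of these exchanges sum to at most $\Delta_k/2$. Each cost is at least $-2\kappa$, by Taylor's theorem and the optimality of $C_k$. Every subset of the exchanges therefore has linear cost at most $\Delta_k/2+2\kappa t$ and Taylor remainder at most $2\kappa t^2$.

We obtain $2^t$ circuits of size $k$ with error at most $e_k+\Delta_k/2+4\kappa t^2$. The total exceptional measure is at most

$$4t^2\tau+4\kappa t^2n+4t\tau\le12Bt^2/n .\qquad\square$$

### D.3 Proof of Proposition 10

*Part (i).* Here $E_a(C)=\frac1n\sum_{j\notin C}a_j$ and $B=1$. Order the gains so that $a_1\ge\dots\ge a_n$, and take $C_k=[k]$. Put $t=\lfloor(\delta/4)\sqrt{n/\sigma}\rfloor$; we may assume $t\ge1$.

For $t\le k\le n-t$, perform any subset of the exchanges $k-i+1\leftrightarrow k+i$ with $i\in[t]$. This raises the error by at most $t(a_{k-t+1}-a_{k+t})/n$. The differences $a_{k-t+1}-a_{k+t}$ sum over $k$ to at most $2t\sigma$. By (3), the nontrivial tolerances with fewer than $2^t$ minimum circuits have measure at most

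$$2t^2\sigma/n+2t/n\le\delta^2/8+\delta/2\le\delta,$$

where we used $\sigma\ge1/n$.

*Part (ii).* Let $Q$ have $n/3$ points. For each point, take three components with responses $1,1,-1$ there and zero elsewhere, and add them without normalization. The uniform constraint separates over the points.

Retaining none of the three components gives error at least $1-2\sigma>\varepsilon$. Retaining only the negative component gives error at least $2-2\sigma>\varepsilon$. Retaining either positive component alone gives error at most $\sigma\le\varepsilon$. Each point thus has exactly two minimum choices, and the count is $2^{n/3}$. □
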